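# Postponing the choice of penalty parameter is NP-hard for polynomially many correctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villas-Bôas and Perin write the next iterate of a feasible primal-dual method as a polynomial in the penalty parameter μ and the steplength α, and then optimize these parameters over a neighborhood of the central path. We ask what this costs when their corrector is repeated, so that a step uses $k$ solves with one Cholesky factor, $k$ being part of the input and written in unary. At a well-centered point of a linear program with $n$ variables, the classical short step removes a fraction $\Theta(1/\sqrt n)$ of the gap. We prove that it is NP-hard to tell whether some step reduces the gap exponentially or no step beats the short step by more than a constant factor. This holds in the Euclidean neighborhood and, for full steps, in the wide neighborhood. The subproblem can be decided in time $2^{O(k)}$ times a polynomial. Under the exponential time hypothesis the exponent cannot be lowered to $o(k/\log k)$.

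## 1. Introduction

Most primal-dual methods fix the penalty parameter μ and then compute a direction. Villas-Bôas and Perin [18] reverse this order. Their Newton step is linear in μ and their corrected step is quadratic in μ, so the best μ and α can be found afterwards from roots of polynomials. Related methods are due to Salahi and Terlaky [14] and to Santos et al. [15].

A corrector of Mehrotra's type [9] can be applied many times with the same Cholesky factor. This was studied by Carpenter et al. [3] and Tapia et al. [17], and Gonzaga and Bonnans [6] combined it with a largest step rule. For a given μ, each further correction costs one solve. If μ is postponed, each correction doubles the degree of the parameterization, and in [18] one solve per power of μ is regarded as inherent to postponing.

This raises a question. The unknowns are only two real numbers, and the polynomial comes from a short recursion. Can a good μ be found without expanding the polynomial?

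We show that it cannot, unless P = NP. From a Boolean formula and an integer $\ell$ we build a linear program, a well-centered feasible point and a polynomially bounded number $k$, with the following properties (theorem 12).

- If the formula is satisfiable, some full step with $k$ solves stays in the Euclidean neighborhood and divides the gap by $2^\ell$.
- If it is not, every nonnegative step that is full, or that ends in the Euclidean neighborhood, removes only a fraction $O(1/\sqrt n)$ of the gap. This holds for every $\mu\ge0$ and every number of solves.

A fraction $\Omega(1/\sqrt n)$ is always obtained by fixing μ in advance. So, for each of the three subproblems implemented in [18], the best polynomial-time approximation ratio for the decrease of the gap is $\Theta(\sqrt n)$ unless P = NP, and it is attained by not postponing. The hardness needs $k$ to grow. The cases $k=1,2$ of [18] are easy, and so is $k=O(\log n)$.

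We know of no earlier hardness result for this subproblem. Lower bounds such as those of Deza et al. [5] and Allamigeon et al. [1] count iterations on instances with a winding central path. Here the difficulty lies in finding the parameter of one step.

The closest complexity results are those of Plaisted [12] and of Perrucci and Sabia [11]. The latter use Chebyshev polynomials to show that detecting a real root of a polynomial given by a straight-line program is NP-hard. We borrow the idea of storing a truth assignment in one real number and reading it by periodic conditions, which also underlies Lagarias [8]. Those reductions design the polynomials or the conditions freely, whereas our recursion is dictated by the method. We also borrow from [5] the use of repeated constraints as weights. Chaotic dynamics in a different interior-point method, affine scaling, were studied in [2] and [4].

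Section 2 states the subproblem and gives the upper bounds. In section 3 we show that on a program with one degree of freedom the corrector is exactly the map $\xi\mapsto\xi^2-q$. Section 4 uses this map to control small values of μ. In section 5 we build a program that accepts one small μ and rejects all intermediate values, which is what makes the ratio tight. The reduction is in section 6.

## 2. Parameterization of higher degree

Consider the pair

$$(P)\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$

where $A$ has $n$ columns and full row rank. Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

Let $w=(x,y,z)$ be feasible with $x,z>0$, and put $g=x^Tz$ and $\bar\mu=g/n$. We fix $\theta\in(0,1/4]$ and call $w$ *centered* if $\|xz-\bar\mu e\|\le\theta\bar\mu$.

Starting from $\Delta^0w=0$, define for $j\ge1$

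$$A\Delta^jx=0,\qquad A^T\Delta^jy+\Delta^jz=0,\qquad z\Delta^jx+x\Delta^jz=\mu e-xz-\Delta^{j-1}x\,\Delta^{j-1}z. \tag{1}$$

The cases $j=1,2$ are the two parameterizations of [18]. In general $\Delta^jw$ has degree at most $2^{j-1}$ in μ. For $\mu\ge0$ and $0<\alpha\le1$ we write

$$\hat w_j(\alpha,\mu)=(\hat x,\hat y,\hat z)=w+\alpha\Delta^jw,\qquad \hat g=\hat x^T\hat z .$$

The step is *nonnegative* if $\hat x,\hat z\ge0$, and *full* if $\alpha=1$.

The *subproblem of level $k$* is to minimize $\hat g$ subject to $\hat w_k(\alpha,\mu)$ being *admissible*. Admissibility means $\hat x,\hat z>0$ together with one of the following criteria.

- (S1) $\alpha=1$ and $\|\hat x\hat z-\mu e\|\le\theta\mu$.
- (S2) $\|\hat x\hat z-\mu e\|\le\theta\mu$.
- (S3) $\alpha=1$ and $\hat x\hat z\ge(1-\theta)\mu e$.
- (S4) $\hat x\hat z\ge(1-\theta)\mu e$.

The three implementations in [18] use (S1)–(S3) with larger radii. Our negative results cover every fixed radius below 1.

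**Lemma 1.** *Put $d=xz$, $u_j=-\Delta^jx/x$, $v_j=-\Delta^jz/z$ and $r_j=u_j+v_j$. Then $d^T(u_jv_j)=0$ and*

$$r_{j+1}=e-\mu/d+u_jv_j,\qquad \hat g=(1-\alpha)g+\alpha n\mu. \tag{2}$$

*The step is nonnegative if and only if $\alpha u_j\le e$ and $\alpha v_j\le e$. For a full step,*

$$\hat x\hat z-\mu e=d\,(r_{j+1}-r_j), \tag{3}$$

*and the inequalities $\hat x\hat z>0$ and $r_j<2e$ together imply $\hat x,\hat z>0$.*

*Proof.* The first two equations of (1) give the orthogonality, and the third gives the recursion. The rest follows from $\hat x=x(e-\alpha u_j)$ and $\hat z=z(e-\alpha v_j)$. For the last claim, two numbers with positive sum and positive product are positive. ∎

**Theorem 2.** *(a) If $w$ is centered, then $\alpha=1$ and $\mu=(1-\theta/(4\sqrt n))\bar\mu$ are admissible at every level and for all four criteria.*

*(b) For rational data and rational θ, one can decide whether some admissible step of level $k$ has $\hat g$ below a given rational in time $2^{O(k)}$ times a polynomial in the input size.*

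*Proof.* (a) This is the usual short-step estimate. Scale so that $\bar\mu=1$, and write $\|r\|_d=\|d^{1/2}r\|$. Orthogonal vectors $p,q$ satisfy $\|pq\|\le\|p+q\|^2/\sqrt8$ [18, lemma 4]. Since $d\ge\frac34e$, we get

$$\|du_jv_j\|\le\|r_j\|_d^2/\sqrt8,\qquad \|u_jv_j\|_d\le\|r_j\|_d^2/\sqrt6,\qquad \|r_1\|_d\le1.45\,\theta .$$

As $r_{j+1}=r_1+u_jv_j$, induction gives $\|r_j\|_d\le2\theta$. By (3), $\|\hat x\hat z-\mu e\|\le\sqrt8\,\theta^2\le\theta\mu$. Positivity follows from lemma 1.

(b) Expanding (1) gives $O(n)$ polynomial conditions in two variables. Their degrees are $O(2^k)$, and their coefficients have length $2^{O(k)}$ times a polynomial. With a fixed number of variables, solvability of such a system is decidable in time polynomial in the number of conditions, the degree and the coefficient length [13]. ∎

Our programs are products of *blocks*. A block is given by a subspace $L$ and a vector $d>0$. We choose $A$ with $\ker A=L$ and set $b=Ae$, $c=d$ and $w=(e,0,d)$. Then $r_j=u_j+v_j$ is the unique decomposition with $u_j\in L$ and $dv_j\perp L$. In a product, the recursion (2) runs separately in each block. The blocks share only μ, α and $j$.

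## 3. Blocks with one degree of freedom

A *ray* is a block with $n_1$ coordinates of a first kind and $n_2$ of a second kind. We write a vector that is constant on each kind as a pair. In this notation $d=(d_1,d_2)$, and $L$ is spanned by $(1,\rho)$ with $0<\rho<1$. Let $\bar d$ be the mean of the entries of $d$, and put

$$N=\frac{n_2d_2}{n_1d_1},\qquad D=1+N\rho^2,\qquad t=1-\frac{\mu}{\bar d},$$

$$H=\frac{\rho(1-\rho)(1+N\rho)}{D^2},\qquad \kappa=\frac{\rho\,[(1+N\rho)^2-N(1-\rho)^2]}{2D^2},\qquad \Gamma=\frac{\rho(1+N)}{2D}.$$

One checks that $\Gamma^2=\kappa^2+NH^2$.

**Lemma 3.** *In a ray, $r_j=(t+\sigma_j,\ t-\sigma_j/N)$ with $\sigma_1=\mu(1/\bar d-1/d_1)$. The numbers $\xi_j=\kappa t+H\sigma_j$ satisfy*

$$\xi_1=\lambda,\qquad \xi_{j+1}=\xi_j^2-q,\qquad\text{where}\quad\lambda=\kappa t+H\sigma_1,\quad q=\Gamma^2t^2-\lambda .$$

*Proof.* By (2), the $d$-weighted mean of $r_j$ is $t$, which gives the form of $r_j$. We have $u_j=a_j(1,\rho)$ and $v_j=b_j(N\rho,-1)$, where

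$$Da_j=(1+N\rho)t+(1-\rho)\sigma_j,\qquad Db_j=-(1-\rho)t+(1+N\rho)\sigma_j/N .$$

Therefore

$$\sigma_{j+1}=\sigma_1+N\rho\,a_jb_j=\sigma_1+H\sigma_j^2+2\kappa t\sigma_j-NHt^2 . \tag{4}$$

Multiply by $H$ and add $\kappa t$. ∎

We regard λ and $q$ as functions of μ. Let $f=(1-\sqrt{1+4q})/2$ be the smaller fixed point of the map, and put $\zeta_j=\xi_j-f$ and $E(\mu)=\zeta_2$. Then

$$\zeta_{j+1}=\zeta_j(2f+\zeta_j). \tag{5}$$

The parameters $(N,\rho,d_1,d_2)$ of all our rays stay in a fixed compact subset of their domain, so the constants below are uniform.

**Lemma 4.** *Let μ be small.*

*(a) If $\hat w_j(\alpha,\mu)$ is nonnegative and $\alpha\ge1/2$, then $\zeta_j=O(1-\alpha+\mu)$.*

*(b) If $\zeta_j$ is small, then $r_j<2e$ and the entries of $r_{j+1}-r_j$ are $O(|\zeta_j|)$.*

*Proof.* For $\mu=0$, the state $a=1$, $b=-1$, $\sigma=-N\rho$ is stationary in (4). Its value $\xi=\kappa-N\rho H$ satisfies $1-2\xi=(1-\rho)(1+N\rho)/D>0$, so it equals $f(0)$. This also shows that $f$ is smooth near $\mu=0$. In this state $r=(1-N\rho,\,1+\rho)<2e$. Part (b) now follows from (5).

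For (a), the weighted mean of $r_j$ gives

$$(1+N\rho)(1-\alpha a_j)+N(1-\rho)(1+\alpha b_j)=(1+N)(1-\alpha t).$$

Both terms on the left are nonnegative by lemma 1. Hence $(a_j,b_j)=(1,-1)+O(1-\alpha+\mu)$. ∎

The next lemma prescribes the quadratic map at one value of μ while keeping $d$ close to $e$.

**Lemma 5.** *Fix rationals $\lambda^\circ,q^\circ$ with $\lambda^\circ+q^\circ>(\lambda^\circ)^2$. There are $N^\circ>0$ and $\rho^\circ\in(0,1)$, and algebraic functions $\rho,d_1,d_2$ of $(\nu,\mu^*,\lambda^*)$, with these properties. The functions are analytic near $(N^\circ,0,\lambda^\circ)$, where they take the values $\rho^\circ,1,1$. The corresponding ray with $n_2/n_1=\nu$ satisfies*

$$\lambda(\mu^*)=\lambda^*,\qquad q(\mu^*)=q^\circ .$$

*If $(\lambda^\circ,q^\circ)=(1,2)$, we may add an argument γ near 1 and also require $E'(\mu^*)=4\gamma/3$.*

*Proof.* Substitute $\sqrt N=\cot(\omega/2)$ and $\rho\sqrt N=\cot((\omega+\chi)/2)$, where $\omega,\chi>0$ and $\omega+\chi<\pi$. Then

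$$\Gamma=\frac{\sin(\omega+\chi)}{2\sin\omega},\qquad \kappa=\Gamma\cos\chi .$$

So $(N,\rho)\mapsto(\kappa,\Gamma)$ is a bijection onto $\{\Gamma>|\kappa|\}$. Its inverse is analytic, being given by $\cos\chi=\kappa/\Gamma$ and $\cot\omega=(2\Gamma-\cos\chi)/\sin\chi$.

Take $(\kappa,\Gamma,\bar d)$ as unknowns, with $d_1=\bar d(1+\nu)/(1+N)$ and $d_2=Nd_1/\nu$. At $\mu^*=0$ the two equations read $\kappa=\lambda^*$ and $\Gamma^2-\kappa=q^\circ$. For $\lambda^*=\lambda^\circ$ they define $(N^\circ,\rho^\circ)$. With $\bar d=1$, the implicit function theorem gives the first claim.

Suppose that $q^\circ=\lambda^\circ+(\lambda^\circ)^2$ with $\lambda^\circ>0$. At the base point we then have $f=-\lambda^\circ$ and $E(0)=0$. Differentiating $E=\lambda^2-q-f$ there, with $d_1=d_2=\bar d$, gives

$$E'(0)=\frac{4(\lambda^\circ)^2}{(1+2\lambda^\circ)\,\bar d}. \tag{6}$$

For $\lambda^\circ=1$ this is $4/(3\bar d)$. So the system with the third equation and the unknown $\bar d$ has a triangular, nonsingular Jacobian. ∎

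## 4. Windows, clocks and oscillators

Let $k$ be a large even integer and let $\varepsilon=4^{-k}$. A ray is *tuned at $\mu^*$* if it is obtained from lemma 5 by rounding $\rho,d_1,d_2$ to rationals with error at most ε. The functions in that lemma are fixed and algebraic, so the rounded values are computable in polynomial time.

Throughout this section $\mu,\mu^*\in[0,\mu_c]$, where $\mu_c>0$ is a small constant, and the arguments in lemma 5 are close enough to their base values. The constants in $O(\cdot)$ do not depend on $j$, $k$ or $\mu_c$. We use three kinds of tuned rays.

| Ray | $(\lambda^\circ,q^\circ)$ | $\lambda^*$ | Purpose |
|---|---|---|---|
| window | $(4/5,\ 36/25)$ | $4/5$ | keeps μ exponentially close to $\mu^*$ |
| clock | $(2/5,\ 39/25)$ | defined below | rejects the levels $j<k$ |
| oscillator | $(1,\ 2)$ | $1$ | imposes a periodic condition on μ |

For windows and oscillators,

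$$E(\mu)=G(\mu-\mu^*)+O\big((\mu-\mu^*)^2+\varepsilon\big). \tag{7}$$

Here $G=4\gamma/3$ for an oscillator. For a window, $G$ is close to $64/65$ by (6).

**Lemma 6.** *In a window, if $j\ge2$ and $|\zeta_j|<1/200$, then $|\mu-\mu^*|=O(1.59^{-j}+\varepsilon)$. If $|\mu-\mu^*|\le1.9^{-k}$, then $\zeta_k=O(0.9^k)$.*

*Proof.* Put $\eta=1/200$ and $p=-2f$. We may assume $|p-1.6|\le\eta$ and $|\zeta_2|<\eta$. The map (5) is $\zeta\mapsto-\zeta(p-\zeta)$. It sends $[\eta,1.5]$ into $[-0.65,-\eta]$, and it sends $[-0.65,-\eta]$ into $[\eta,1.5]$.

On $(-\eta,\eta)$ the map multiplies $|\zeta|$ by a factor between 1.59 and 1.61. An orbit that leaves this interval therefore enters one of the two intervals above and never returns. So $|\zeta_j|<\eta$ implies $|\zeta_2|\le1.59^{2-j}\eta$, and (7) gives the first claim. For the second, $|\zeta_k|\le1.61^k\,O(1.9^{-k})$. ∎

For the clock, let $f^\circ=-0.845\ldots$ be the smaller fixed point of $\xi\mapsto\xi^2-q^\circ$. The function

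$$T(\xi)=\sqrt{q^\circ-\sqrt{q^\circ+\xi}}$$

is an inverse branch of the second iterate of this map. It sends $[0,0.6]$ into $[0.3,0.56]$, has $|T'|<0.7$ there, and fixes $2/5$. Also $T(-f^\circ)=0.095\ldots$. We take the iterate $\lambda^*=T^{(k-2)/2}(-f^\circ)$, which equals $2/5+O(0.7^{k/2})$.

**Lemma 7.** *Fix $C_1$, and let $\mu_c$ be small enough in terms of $C_1$. In a clock, if $j<k$ and $|\mu-\mu^*|\le C_1\,1.59^{-j}$, then $|\zeta_j|\ge1/4$. If $|\mu-\mu^*|\le1.9^{-k}$, then $\zeta_k=O(0.9^k)$.*

*Proof.* Let $\xi_j^\circ$ be the orbit of $\xi_1^\circ=\lambda^*$ under $\xi\mapsto\xi^2-q^\circ$. Then $\xi^\circ_{k-1}=-f^\circ$ and $\xi_k^\circ=f^\circ$. For $j<k$, the odd terms are nonnegative and the even terms are at most $-\sqrt{q^\circ}$. So they all differ from $f^\circ$ by at least 0.4.

Read backwards, the orbit converges geometrically to the cycle $\{0.4,-1.4\}$. Since $0.81\cdot2.81<1.51^2$, a product of $l$ consecutive factors $2|\xi_i^\circ|+0.01$ with $i\le k$ is $O(1.51^l)$.

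Put $h=|\mu-\mu^*|+\varepsilon$. The differences $\delta_i=\xi_i-\xi_i^\circ$ satisfy $\delta_1=O(h)$ and $\delta_{i+1}=(2\xi_i^\circ+\delta_i)\delta_i+O(h)$. By induction $\delta_j=O(1.51^jh)$ for $j\le k$, as long as this bound is below 0.01. Also $f-f^\circ=O(h)$.

This proves the second claim. For the first, note that $1.51^k\varepsilon$ is small, and that $1.51^j\min(\mu_c,C_11.59^{-j})$ tends to zero with $\mu_c$, uniformly in $j$. ∎

**Lemma 8.** *Let $K=-1/(6\sqrt3\,\pi)$ and fix $C_1$. In an oscillator, if $j\ge k$ and $|\mu-\mu^*|+2^{-k}\le C_1\,1.59^{-j}$, then*

$$\zeta_j=1+2\cos2\pi\Big(\tfrac13+(-2)^jK\gamma(\mu-\mu^*)\Big)+O(0.996^j).$$

*Proof.* Put $h=C_11.59^{-j}$, so that $2^jh\ge1$ and $\varepsilon\le h^2$. Let $\tilde\zeta_i$ be the main term above with $i$ in place of $j$. The double angle formula gives $\tilde\zeta_{i+1}=\tilde\zeta_i(\tilde\zeta_i-2)$. Moreover $\tilde\zeta_i=O(2^ih)$ and $|\tilde\zeta_i-1|\le2$.

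Let $\delta_i=\zeta_i-\tilde\zeta_i$ and $\eta=2f+2=O(h)$. By (7) and the choice of $K$, we have $\delta_2=O(h^2)$. By (5),

$$\delta_{i+1}=(2\tilde\zeta_i-2+\delta_i+\eta)\,\delta_i+\eta\tilde\zeta_i .$$

While $|\delta_i|\le1/j$, the factor in parentheses has absolute value at most $\min\{4,\,2+O(2^ih)\}+2/j$. We use the second entry of the minimum when $2^ih\le1$. We use the first for the remaining indices below $j$, whose number is at most $\log_2(2^jh)$.

A product of consecutive factors with indices in $[i,j)$ is then $O(2^{j-i}\cdot2^jh)$. Since $\eta\tilde\zeta_i=O(2^ih^2)$, induction gives, for $2\le i\le j$,

$$\delta_i=O(j\,4^jh^3)=O(0.996^j),$$

because $4/1.59^3<0.9952$. For large $k$ this is below $1/j$, which closes the induction. ∎

One more ray controls damped steps. The *small ray* has $n_1=1$, $n_2=8$, $d=e$ and $\rho=1/4$.

**Lemma 9.** *In the small ray, for $j\ge2$ we have $\zeta_j=O(0.6^j\mu)$, and the two values taken by $\hat x\hat z$ differ by $\frac94\alpha(1-\alpha+O(\mu))$.*

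*Proof.* Here $H=\kappa=1/4$, $f(0)=-1/4$ and $E(0)=0$. So (5) gives the first claim, and $\sigma_j=-2+O(\mu)$ for $j\ge2$. By (2), $u_jv_j=\sigma_{j+1}(1,-1/8)$. The two values of $\hat x\hat z=e-\alpha r_j+\alpha^2u_jv_j$ therefore differ by $\frac98\alpha(\alpha\sigma_{j+1}-\sigma_j)$. ∎

## 5. Excluding the intermediate values of μ

It remains to handle $\mu\ge\mu_c$. We need a block that behaves well at one small value $\mu_0$, and whose directions are very large for all μ between $\mu_c$ and $1-O(1/\sqrt n)$. We prescribe its behavior at $\mu_0$ coordinate by coordinate, and choose $L$ afterwards.

Let $t_0=1-\mu_0$. A *history* is a tuple $(U_1,V_1;\,U_2,V_2;\,U_3,V_3)$ of reals with

$$U_1+V_1=t_0,\quad U_2+V_2=t_0+U_1V_1,\quad U_3+V_3=t_0+U_2V_2,\quad U_3V_3=U_2V_2 .$$

Its *moments* are $m_{ii}=U_iV_i$ and $m_{ij}=U_iV_j+U_jV_i$ for $i<j$. We use three families, in which $S(b)=t_0+t_0b-b^2$.

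- $\mathsf A(b,p)$ has $(U_1,V_1)=(t_0-b,b)$ and $U_2V_2=p$, with $U_2>V_2$ and $U_3>V_3$.
- $\mathsf B(b)=(t_0-b,\,b;\ S(b),\,0;\ t_0,\,0)$.
- $\mathsf C(b)=(t_0-b,\,b;\ 0,\,S(b);\ t_0,\,0)$.

**Lemma 10.** *For small $\mu_0$ and every large integer $R$ there is a list of histories over which every moment sums to zero. It consists of*

- *$2R$ histories with bounded entries and with $(U_3,V_3)$ close to $(1,\pm1/4)$;*
- *$\mathsf B(0)$, $\mathsf C(b_0)$ and $\mathsf C(-b_0)$, where $b_0=O(\sqrt R)$;*
- *$\mathsf B(b_1),\dots,\mathsf B(b_4)$, where $(b_1,\dots,b_4)=h\,(-2,-1,1,2)+O(1)$ and $h=\Theta(\sqrt R)$.*

*Proof.* At $t_0=1$ we have the following values, with decimals rounded.

| History | $(U_2,V_2)$ | $(U_3,V_3)$ | $m_{11}$ | $m_{13}$ | $m_{23}$ |
|---|---|---|---|---|---|
| $\mathsf A(\frac16,\frac14)$ | $(0.84196,\ 0.29692)$ | $(1,\frac14)$ | $\frac5{36}$ | $\frac38$ | $0.50742$ |
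| $\mathsf A(-\frac1{10},-\frac14)$ | $(1.11435,\ -0.22435)$ | $(1,-\frac14)$ | $-\frac{11}{100}$ | $-\frac38$ | $-0.50293$ |

In $\mathsf A(b,p)$ the moment $m_{13}=t_0V_3+b(U_3-V_3)$ is affine in $b$, with nonzero slope. For $t_0$ near 1 we adjust the value $-1/10$ so that the two moments $m_{13}$ still cancel. The sums $a_{ij}$ of the moments of the two histories then satisfy

$$a_{13}=a_{22}=a_{33}=0,\qquad a_{11}>0.028,\qquad 0<a_{23}<0.005 .$$

Take $R$ copies of each of the two.

The pair $\mathsf C(\pm b_0)$ contributes $-2b_0^2$ to $m_{11}$, $2t_0^2-4t_0b_0^2$ to $m_{12}$, $2t_0^2-2t_0b_0^2$ to $m_{23}$, and nothing else. The choice $b_0^2=t_0+Ra_{23}/(2t_0)$ cancels $m_{23}$. The remaining total $S_2$ of $m_{11}$ is $\Theta(R)$ and positive, and the total of $m_{12}$ is $O(R)$.

Four histories $\mathsf B(b_i)$ with $\sum b_i=0$ contribute $-\sum b_i^2$ to $m_{11}$, $t_0\sum b_i^2-\sum b_i^3$ to $m_{12}$, and nothing else. So we need $\sum b_i^2=S_2$ and $\sum b_i^3=S_3$ for a given $S_3=O(R)$. For the four values $a\pm2h$ and $-a\pm h$ these equations read

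$$4a^2+10h^2=S_2,\qquad 18ah^2=S_3 .$$

Eliminating $h$ gives $\frac95a(S_2-4a^2)=S_3$. For large $R$ this has a root $a=O(1)$, by the intermediate value theorem. Finally, all moments of $\mathsf B(0)$ vanish. ∎

We now define the *filter*, a block with $d=e$. To each history in the list add its mirror image, in which $U$ and $V$ are exchanged. Repeat the doubled list Λ times, where Λ is a constant chosen below. Add one more copy of $\mathsf B(0)$, called coordinate 0, and let ι be its unit vector. This gives $\Theta(R)$ coordinates.

The histories now form vectors $U_i,V_i$, and lemma 10 gives $U_i^TV_j=0$ for all $i,j$. We need two more unit vectors.

- δ is proportional to the vector equal to 1 at coordinate 0 and to $-1/\Lambda$ on the other Λ copies of $\mathsf B(0)$. It satisfies $\|\delta-\iota\|\le\Lambda^{-1/2}$.
- φ is proportional to the vector equal to $1/\prod_{l\ne i}(b_i-b_l)$ on the copies of $\mathsf B(b_i)$, where $i$ and $l$ range over $1,\dots,4$.

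Both vectors vanish elsewhere. They are orthogonal to each other and to all $U_i,V_i$. For φ this holds because a third divided difference annihilates quadratics. Set

$$L=\operatorname{span}\{U_1,\,U_2,\,U_3,\,\delta+\varphi\}.$$

Let $P$ be the orthogonal projection onto $L$, and let $J=2P-I$. Then $J$ exchanges δ and φ. At $\mu=\mu_0$ we have $(u_j,v_j)=(U_j,V_j)$ for $j\le3$, and $r_4=r_3$.

On the coordinates $\mathsf B(b_i)$, the vectors $U_1,U_2,U_3$ are a basis of the quadratics evaluated at well separated points. Hence the Gram matrix of the four spanning vectors has an inverse of norm $R^{O(1)}$. We can therefore round these vectors to rationals in polynomial time, keeping the Λ copies equal, so that $P$ changes by at most ε. The filter is the rounded block.

**Lemma 11.** *Given $\mu_c$, one can choose Λ so that the following holds when $\mu_0\le\mu_c/2$ is small, $R$ is large and $k/\log R$ is large.*

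*(a) If $|\mu-\mu_0|\le1.9^{-k}$, then $r_k<2e$ and $\|r_{k+1}-r_k\|\le0.9^k$.*

*(b) If $\hat w_j(\alpha,\mu)$ is nonnegative, and $\mu\ge\mu_c$ or $j=1$, then $\alpha(1-\mu)=O(R^{-1/2})$.*

*Proof.* Write $t=1-\mu$ and $Q=I-P$. The recursion is $r_{j+1}=\Phi(r_j)$, where $\Phi(r)=te+(Pr)(Qr)$.

(a) Let $r^*=U_3+V_3$. Both $r_3-r^*$ and $\Phi(r^*)-r^*$ have norm at most $R^{O(1)}1.9^{-k}$. In every coordinate $(Pr^*)^2+(Qr^*)^2\le1.21$. The Cauchy–Schwarz inequality, applied in each coordinate, gives

$$\|\Phi(r^*+p)-\Phi(r^*)\|\le1.1\|p\|+\|p\|^2 .$$

Hence $\|r_j-r^*\|\le R^{O(1)}1.2^j\,1.9^{-k}$ for $3\le j\le k+1$. Since $r^*\le1.3e$, this proves (a).

(b) Put $s=t/t_0$ and $\beta=s\sqrt R$. We may assume that β exceeds a large constant, since otherwise $t=O(R^{-1/2})$ or $t\le0$. By lemma 1 it suffices to find an entry of $u_j$ or $v_j$ that is at least a positive constant times β.

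For $j\le3$ the rounding changes these vectors by at most $R^{O(1)}\varepsilon\le1$, so we compute with the exact $P$. We have $v_1=sV_1$, whose entry $sb_4$ settles $j=1$. From now on $\mu\ge\mu_c$, so $1-s\ge\mu_c/2$. Next,

$$u_2=s(1-s)U_1+s^2U_2,\qquad v_2=s(1-s)V_1+s^2V_2 .$$

The entry $s(1-s)b_4$ of $v_2$ settles $j=2$.

On a coordinate $\mathsf B(b)$, the entry of $r_3=te+u_2v_2$ is a cubic in $b$ with leading coefficient $-s^3(1-s)$. At $b_1<0$ it equals $s^3(1-s)|b_1|^3+O(\beta^2)$, which is $\Omega(\beta^3)$. This settles $j=3$.

For $j\ge4$ we show that coordinate 0 dominates. The leading coefficient just found gives $|\varphi^Tr_3|=\Omega(\sqrt\Lambda\,\beta^3)$. The entries of $r_3$ are $O(s)$ on the $O(\Lambda R)$ bounded histories, and $O(\beta^3)$ on the $O(\Lambda)$ others. So there is $c_1>0$, independent of Λ, with

$$|\varphi^Tr_3|\ge c_1\|r_3\|,\qquad \|r_3\|\ge\max\{\|te\|,\ \sqrt\Lambda\,\beta\}.$$

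Write $r_j=Y_j\iota+r_j'$ with $r_j'\perp\iota$, and put $\eta=2\Lambda^{-1/2}$. For the rounded block, $|Y_3|\le2$ and $\|J\iota-\varphi\|\le\eta$.

We use the following fact twice. If a vector is the same on the Λ copies, then each of its entries outside coordinate 0 is at most $\Lambda^{-1/2}$ times its norm. Together with $u_j-v_j=Jr_j$, this gives, whenever $\|r_j\|\ge\|r_3\|$,

$$Y_{j+1}=t+\tfrac14\big(Y_j^2-(r_j^TJ\iota)^2\big),\qquad \|r'_{j+1}\|\le\|te\|+\Lambda^{-1/2}\|r_j\|^2\le\eta\|r_j\|^2 . \tag{8}$$

We claim that, for Λ large in terms of $c_1$ and for all $j\ge4$,

$$|Y_j|\ge\|r_3\|,\qquad \|r_j'\|\le|Y_j|/20 . \tag{9}$$

By (8), $|Y_4|\ge\frac14(c_1-\eta)^2\|r_3\|^2-2$ and $\|r_4'\|\le\eta\|r_3\|^2$. This gives (9) for $j=4$. If (9) holds for $j$, then $\|r_j\|\le1.01|Y_j|$ and $|r_j^TJ\iota|\le|Y_j|/10$. So $Y_{j+1}\ge Y_j^2/5$ and $\|r'_{j+1}\|\le2\eta Y_j^2$, which gives (9) for $j+1$.

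Finally, take a coordinate $i$ with $|\varphi_i|\ge\frac12\Lambda^{-1/2}$. By (9), $\|Jr_j-Y_j\varphi\|\le|Y_j|/10$. At this coordinate we therefore have

$$|u_j-v_j|\ge0.4\,\Lambda^{-1/2}|Y_j|,\qquad |u_j+v_j|\le0.05\,\Lambda^{-1/2}|Y_j| .$$

So one of the two entries is at least $\Lambda^{-1/2}|Y_j|/6\ge\beta/6$. ∎

## 6. Hardness results

We reduce from not-all-equal 3-satisfiability, which is NP-complete [16]. A formula is a set of clauses of three literals. We call it *satisfiable* if some assignment gives every clause both a true and a false literal. By adding unused variables we may assume that there are $m$ variables, at most $m$ clauses, and that $m$ is large.

**Theorem 12.** *There are positive constants $c_0,C,m_0$, depending only on θ, and an algorithm with the following properties. Its input is a formula with $m\ge m_0$ variables and at most $m$ clauses, and integers $\ell\ge1$ and $R\ge m^3$. In time polynomial in $\ell$ and $R$ it returns a rational linear program with $n=\Theta(R)$ variables, a rational centered point $w$, and an integer $k=\Theta(m(\ell+\log n))$.*

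*(a) If the formula is satisfiable, there is $\mu\in(0,2^{-\ell}\bar\mu]$ such that $\hat w_k(1,\mu)$ is admissible for all four criteria.*

*(b) If it is not, then every nonnegative step $\hat w_j(\alpha,\mu)$, of any level $j\ge1$, has $\hat g\ge c_0g$. If in addition $\alpha=1$, or $\|\hat x\hat z-\mu'e\|\le\mu'$ for some $\mu'>0$, then*

$$\hat g\ge\Big(1-\frac C{\sqrt n}\Big)g .$$

*Proof.* **Construction.** By lemma 4(a), choose $c_0\in(0,1/2)$ so that a nonnegative step with $\alpha\ge1-c_0$ and $\mu\le c_0$ has $|\zeta_j|<1/200$ in every ray. Then choose $\mu_c\le c_0$ small enough for section 4, and so that the term $O(\mu)$ in the second claim of lemma 9 is at most $c_0/2$. Then choose Λ as in lemma 11. Put

$$\mu_0=2^{-\ell}m^{-2},\qquad M=3\cdot2^\ell R^2,$$

and let $k$ be the least even integer above $C_0\,m\log M$, where $C_0$ is a large constant.

The *oscillator $(\gamma,\psi)$*, for $\psi\in\{0,\pm1/3\}$, is the oscillator with parameter γ tuned at

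$$\mu^*=\mu_0-\frac{\psi-1/3}{(-2)^kK\gamma}.$$

Since $-2\equiv1\pmod3$, for every $j\ge k$ the angle in lemma 8 satisfies

$$\tfrac13+(-2)^jK\gamma(\mu-\mu^*)\equiv\gamma\tau+\psi\pmod 1,\qquad\text{where }\tau=(-2)^jK(\mu-\mu_0). \tag{10}$$

The program is the product of the following blocks.

- The filter and $R$ small rays.
- Two windows, tuned at $\mu_0$ and $\mu_0+2^{-k}$, and a clock tuned at $\mu_0$.
- The oscillators $(1,\frac13)$ and $(1,-\frac13)$.
- For each variable $i$, the oscillator $(1+M^{-i},\,0)$.
- For each clause, on variables $i_1,i_2,i_3$, the oscillator $(1\pm M^{-i_1}\pm M^{-i_2}\pm M^{-i_3},\,0)$, with a minus sign for each negated literal.

Each tuned ray has $n_1=m^2$ and $n_2=\lfloor m^2N^\circ\rfloor$. All arguments in lemma 5 are then within $O(m^{-2})$ of their base values. The tuned rays have $O(m^3)$ coordinates in all, and $d=e$ in the other blocks. So $n=\Theta(R)$ and $\|d-e\|=O(m^{-1/2})\le\theta/2$. It follows that $w$ is centered and that $|\bar\mu-1|\le1/\sqrt n$.

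**Part (a).** Given a satisfying assignment, let $s_i=1$ if variable $i$ is true and $s_i=-1$ otherwise. Take $j=k$, and choose μ so that τ is the integer $\frac13\sum_{i=1}^ms_iM^i$. Then μ is within $O(M^m2^{-k})\le1.9^{-k}$ of $\mu_0$ and of every $\mu^*$. In particular $\mu_0/2\le\mu\le2^{-\ell}\bar\mu$. Moreover

$$M^{-i}\tau\equiv s_i/3+O(1/M)\pmod1 .$$

Three signs that are not all equal sum to $\pm1$. So every angle (10) is congruent to $\pm\frac13+O(1/M)$.

By lemmas 6–9, $\zeta_k=O(1/M+0.996^k)=O(1/M)$ in every ray. Lemmas 4(b) and 11(a), with (3), give $r_k<2e$ and

$$\|\hat x\hat z-\mu e\|=O(\sqrt n/M)<\theta\mu .$$

Lemma 1 gives $\hat x,\hat z>0$.

**Part (b).** Let $\hat w_j(\alpha,\mu)$ be nonnegative. Suppose first that $\mu\ge\mu_c$ or $j=1$. By (2) and lemma 11(b),

$$1-\hat g/g=\alpha(\bar\mu-\mu)/\bar\mu\le C/\sqrt n ,$$

which proves both claims. So assume $\mu<\mu_c$ and $j\ge2$.

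We show that $\alpha<1-c_0$. Otherwise $|\zeta_j|<1/200$ in every ray. By lemma 6, μ is within $O(1.59^{-j}+4^{-k})$ of both $\mu_0$ and $\mu_0+2^{-k}$. As $k$ is large, this implies

$$|\mu-\mu_0|+2^{-k}=O(1.59^{-j}).$$

The clock now forces $j\ge k$, by lemma 7. So lemma 8 applies to every oscillator, and every angle (10) is within 0.01 of $\pm\frac13$ modulo 1.

The oscillator $(1,\frac13)$ places τ near $0$ or $\frac13$ modulo 1, and the oscillator $(1,-\frac13)$ places it near $0$ or $\frac23$. Hence τ is within 0.01 of an integer. The oscillator of variable $i$ then gives a sign $s_i$ such that $M^{-i}\tau$ is within 0.02 of $s_i/3$ modulo 1.

The formula is not satisfiable, so under these signs some clause has three equal literals. The angle of its oscillator is within 0.07 of an integer. This is a contradiction.

Thus $\alpha<1-c_0$. So the step is not full, and (2) gives $\hat g\ge c_0g$.

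Finally, suppose that $\|\hat x\hat z-\mu'e\|\le\mu'$. The mean of $\hat x\hat z$ is at most 2 and is within $\mu'/\sqrt n$ of $\mu'$, so $\mu'\le4$. By lemma 9, each of the $R$ small rays has two products that differ by at least $c_0\alpha$. Hence $c_0\alpha\sqrt{R/2}\le4$, and $\hat g\ge(1-\alpha)g\ge(1-C/\sqrt n)g$. ∎

**Corollary 13.** *Let the input be a rational linear program, a rational centered point and a level $k$ in unary. Fix $\epsilon\in(0,1)$, and let $C$ be as in theorem 12.*

*(a) For (S1), (S2) and (S3), it is NP-hard to find an admissible pair $(\alpha,\mu)$ whose decrease $g-\hat g$ is at least $4C/\sqrt n$ times the optimal decrease. This remains true when $k\le n^\epsilon$. The short step of theorem 2 always achieves $\theta/(4\sqrt n)$ times the optimal decrease.*

*(b) For all four criteria, it is NP-hard to approximate the optimal $\hat g$ within a factor $2^{k^{1-\epsilon}}$.*

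*(c) For all four criteria, under the exponential time hypothesis, the decision problem of theorem 2(b) cannot be solved in time $2^{o(k/\log k)}$ times a polynomial.*

*Proof.* By (2), $\hat g$ is computed directly from $(\alpha,\mu)$.

For (a), take $\ell=1$ and let $R$ be a large fixed power of $m$. The required pair decreases the gap by at least $2Cg/\sqrt n$ if the formula is satisfiable, and by at most $Cg/\sqrt n$ otherwise. The claim on the short step holds because the optimal decrease is at most $g$.

For (b), take $R=m^3$ and let $\ell$ be a large fixed power of $m$. Then $k^{1-\epsilon}\le\ell/3$, while the optimum is either at most $2^{-\ell}g$ or at least $c_0g$.

For (c), the hypothesis implies that 3-SAT has no algorithm subexponential in the number of variables plus clauses [7]. A clause $p\vee q\vee r$ can be replaced by the not-all-equal clauses $(p,q,s)$ and $(\neg s,r,o)$, with a new variable $s$ for each clause and one common new variable $o$. So our formulas cannot be decided in time $2^{o(m)}$. Take $R=m^3$ and a constant $\ell$ with $2^{-\ell}<c_0$. Then $k=\Theta(m\log m)$. ∎

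## 7. Conclusions

With a repeated corrector, the exponential price of postponing μ cannot be avoided by better root finding. Under the exponential time hypothesis, expanding the polynomial is optimal up to a logarithmic factor in the exponent. Unless P = NP, no polynomial-time rule for (S1)–(S3) has a better worst-case approximation ratio than the short step, apart from a constant.

These are worst-case statements, on programs whose data have $O(k)$ bits. They concern the undamped corrections (1), with the same μ in every solve. Power series directions [10] of order $k$ have degree $k$ in μ, so the argument of theorem 2(b) decides their subproblem in polynomial time. The two ways of reaching high order thus need the same number of solves for a fixed μ, and differ sharply once μ is postponed.

Two questions remain open. For (S4) we proved that the optimal gap is hard to approximate, but we did not determine the best ratio for its decrease. We also do not know whether the factor $\log k$ in corollary 13(c) can be removed.
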